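# Learning Disjoint Polyhedra with Queries: Looking through the Cracks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwek and Pitt showed in 1996 that a union of disjoint convex polyhedra in $\mathbb R^d$ can be PAC learned with membership queries. Their running time is polynomial in the size of the problem and in $1/\gamma$, where $\gamma$ is the least distance between two of the polyhedra. Since $\gamma$ can be exponentially small, this leaves open whether the class is learnable in polynomial time. We prove that it is. Our algorithm is deterministic and identifies the polyhedra exactly from membership and equivalence queries. It needs no separation, margin or general-position assumption. Although a thin gap cannot in general be detected efficiently, we show that counterexamples let the learner locate the gaps it needs by probing inside triangles. The method extends to piecewise-constant functions whose boundary facets are convex. If the polyhedra may touch, the problem becomes at least as hard as learning DNF formulas.

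## 1 Introduction

> *"There is a crack in every thing God has made."*
>
> — Ralph Waldo Emerson, *Compensation*, 1841.

A thin crack is difficult to find with queries. Between a positive and a negative point, bisection locates a decision boundary to $L$ bits with $O(L)$ queries. Between two positive points it has nothing to work with: detecting whether an interval of length $\gamma$ has been removed from $[0,1]$ takes $\Omega(1/\gamma)$ queries. This matters whenever a black-box classifier accepts several separate regions, because the learner cannot tell which examples belong together.

The basic case is a union of disjoint convex polyhedra. Kwek and Pitt [13] learn one polyhedron in polynomial time under any distribution, using real-valued membership queries. For a disjoint union, their running time is also polynomial in $1/\gamma$. Polyhedra with $L$-bit coefficients can lie at distance $2^{-L}$, so this bound is exponential in the description length. To our knowledge, it has remained open whether disjoint unions are learnable in polynomial time.

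**Contributions.** We answer this question affirmatively. Conceptually, the learner can postpone deciding whether two points belong together until its hypothesis fails. The failure supplies a triangle containing a negative point. Disjoint closed polyhedra form a locally convex set, and a connected, locally convex closed set is convex. These two facts force one of polynomially many explicit probes in the triangle to reveal something new.

Section 3 turns this observation into a search procedure. Section 4 uses it to obtain the exact learner (Theorem 1), extends the learner to boundaries with convex facets (Theorem 2), and shows that disjoint interiors do not suffice (Theorem 3). Table 1 summarizes the results.

*Table 1. Distribution-free learning with membership queries. Here "poly" is a polynomial in the dimension, the size of the target, the bit lengths and the PAC parameters.*

| Target | Complexity | Source |
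|---|---|---|
| One polyhedron | poly | [13] |
| Polyhedra at mutual distance at least $\gamma$ | $\text{poly}\cdot\gamma^{-O(1)}$ | [13] |
| Pairwise disjoint polyhedra | poly | Theorem 1 |
| Convex facets, examples off the hyperplanes | poly | Theorem 2 |
| Polyhedra with disjoint interiors | DNF-hard | Theorem 3 |

**Related Work.** Without queries, even intersections of $\omega(1)$ halfspaces are hard to learn under a pseudorandomness assumption [9]. Recent algorithms in that setting assume a margin [16]. With queries, Goldberg and Kwek [11] study a single polytope, and Bshouty et al. [7] learn geometric concepts in constant dimension. Beimel and Kushilevitz [4] learn disjoint axis-parallel boxes in any dimension, by methods that rely on the product structure of boxes. Thin hidden features also arise in learning ReLU networks from queries, where Chen, Klivans and Meka [8] control their effect under the Gaussian distribution.

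Several of our ingredients are standard. Recovering a hyperplane by bisection and nearby probes goes back to Baum [3]. It is also used to learn best-response regions [14, 18], where Wu et al. [18] recover unknown quantities by adding differences across adjacent boundaries. Our proof of Theorem 2 adds differences in a similar way. Keeping representatives of distinct pieces is reminiscent of Bshouty's monotone theory [6]. We also use symbolic perturbation [10] and the Tietze–Nakajima theorem [15, 17]. The new ingredients are the triangle test and its use to repair a hypothesis.

## 2 Problem Formulation

### 2.1 The Learning Problem

Let $\mathcal L$ be an unknown set of $m$ affine forms on $\mathbb R^d$, with integer coefficients of absolute value at most $2^L$. The target is

$$F=P_1\cup\dots\cup P_s,\qquad P_i=\{x:\ell(x)\ge 0\text{ for all }\ell\in\mathcal L_i\},\qquad \mathcal L_i\subseteq\mathcal L,$$

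where the $P_i$ are nonempty and pairwise disjoint. They may be unbounded or lower-dimensional, and they may share defining hyperplanes. Points of $F$ are *positive* and all other points are *negative*.

The learner knows $d$ and $L$ and may ask two kinds of queries.

> 1. A *membership query* returns the label of a rational point.
> 2. An *equivalence query* proposes a finite union of rational polyhedra. It is accepted if this union equals $F$. Otherwise it returns an arbitrary rational point of the symmetric difference.

We write $B$ for the largest bit length of a counterexample. In the PAC model, equivalence queries are replaced by labeled examples from an arbitrary distribution on rational points of bit length at most $B$. Examples may lie on the boundary of $F$.

### 2.2 Walls and Conflicts

Let $A$ be an affine subspace, given by a rational point and a rational basis $e_1,\dots,e_k$ of its directions. A *wall* of $A$ is a set $A\cap\{\ell=0\}$, where $\ell\in\mathcal L$ is nonconstant on $A$. There are at most $m$ walls. A point of $A$ is *regular* if it lies on no wall.

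**Definition 1 (Conflict).** Let $\mathcal W$ be a set of known walls of $A$. A *conflict* is a pair of regular points with different labels that lie on the same side of every wall in $\mathcal W$.

**Perturbed Points.** Write $\vec\ell$ for the linear part of a form $\ell$. For rational $p,v_1,\dots,v_r$, define

$$\langle p;v_1,\dots,v_r\rangle=p+\eta v_1+\dots+\eta^r v_r.$$

We choose $\eta\in(0,1/2]$ so that every form of bit length at most $\beta$ has, at this point, the sign of the first nonzero entry of

$$\ell(p),\ \vec\ell(v_1),\ \dots,\ \vec\ell(v_r).$$

If all the entries vanish, so does the form. The nonzero entries have absolute values in $[1/M,M]$ for a computable $M$ of polynomial bit length, so $\eta=1/(4M^2)$ suffices. We always take $\beta$ large enough to cover $\mathcal L$ and the auxiliary forms of the argument at hand, all of which have polynomial bit length.

Two consequences will be used repeatedly.

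- **(F1)** If $\langle p;v_1,\dots,v_r\rangle\in P_i$, then $p\in P_i$. In particular, perturbing a negative point leaves it negative.
- **(F2)** If $p+\operatorname{span}(v_1,\dots,v_r)\subseteq A$ contains a regular point, then $\langle p;v_1,\dots,v_r\rangle$ is regular.

**Lemma 1 (Generic Segments).** Let $p,q\in A$ be regular, and put $q'=\langle q;e_1,\dots,e_k\rangle$. Every form in $\mathcal L$ has the same sign at $q'$ as at $q$, and no point of $[p,q']$ lies on two distinct walls.

**Lemma 2 (Wall Search).** Given a conflict, one can find a wall outside $\mathcal W$ in polynomial time, querying only regular points. This holds for any labeling of the regular points that is determined by the signs of the forms in $\mathcal L$.

Both proofs are in Appendix A. We store each wall as an equation in the coordinates of $A$, with its first nonzero linear coefficient equal to one. Its bit length therefore does not depend on the conflict that revealed it.

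## 3 Warm-up: Finding a Gap in a Triangle

Suppose that $c,b,x$ are positive and that we know a negative point on $[b,x]$. Then $b$ and $x$ lie in different polyhedra, so at least one of $[c,b]$ and $[c,x]$ crosses a gap. That gap may be exponentially thin. The next lemma either finds it or finds a conflict.

**Lemma 3 (Triangle Test).** Let $\Delta=\operatorname{conv}\{c,b,x\}\subseteq A$ be a nondegenerate rational triangle with $c$ regular, and let $\mathcal W$ be a set of walls of $A$. Given a negative rational point $w\in\Delta$, one can find in polynomial time either a conflict or a regular negative point on $[c,b]\cup[c,x]$. Only regular points are queried.

The known walls divide $\Delta$ into tiles, and we probe each corner of each tile next to both incident edges. If there is no conflict, every tile receives a single label. These labels need not describe $F$, since undiscovered gaps may cross the tiles. Nevertheless, disjointness forces the union of the positive tiles to be locally convex. We can then apply the following classical result.

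**Theorem (Tietze–Nakajima [15, 17]; see also [5]).** Let $X\subseteq\mathbb R^n$ be closed and connected. If every point of $X$ has a neighborhood whose intersection with $X$ is convex, then $X$ is convex.

If the positive tiles covered both sides through $c$, they would therefore cover the whole triangle. The point $w$ rules this out. Appendix B gives the full proof.

## 4 The Complexity of Learning Disjoint Polyhedra

### 4.1 The Exact Learner

The learner maintains a list of *records*, each of which tracks one polyhedron. A record has three parts.

- **Seeds.** These are affinely independent points $x_0,\dots,x_k$. They determine the flat $A=\operatorname{aff}\{x_0,\dots,x_k\}$ and the *center* $c=\langle x_0;x_1-x_0,\dots,x_k-x_0\rangle$, which is regular in $A$.
- **Known walls.** These form a set $\mathcal W$ of walls of $A$.
- **Cuts.** A cut is a pair $(h,b)$. Here $h$ is an affine function on $A$ whose zero set belongs to $\mathcal W$, with $h(c)>0$ and $h(b)=0$.

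The *region* of the record is $\{z\in A:h(z)\ge0\text{ for all its cuts}\}$. Every cut will satisfy two conditions.

- **(C1)** All points of $A$ sufficiently near $b$ with $h<0$ are negative.
- **(C2)** A regular positive point is stored in each interval into which the known walls divide $[c,b)$.

Thus $b$ appears to be the first exit from $F$ along a ray from $c$. It may actually lie on another polyhedron, beyond an undiscovered gap. The triangle test repairs this error when it matters.

To *resolve* a conflict, we apply Lemma 2, add the new wall to the record, and erase all of the record's cuts.

> **Algorithm 1: Learning Disjoint Polyhedra**
>
> Start with no records. Propose the union of all regions until it is accepted.
>
> **On a negative counterexample $y$:**
>
> 1. Choose a record whose region contains $y$. Set $q=\langle y;c-y\rangle$, and perturb $q$ as in Lemma 1 with $p=c$.
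> 2. Let $b_1,\dots,b_r$ be the crossings of $[c,q]$ with known walls, in order from $c$. Put $b_j^\pm=\langle b_j;\pm(q-c)\rangle$. Find the first negative point in the list $c,b_1^-,b_1^+,\dots,b_r^-,b_r^+,q$.
> 3. If that point is some $b_j^+$, add the cut at $b_j$. Otherwise, resolve the conflict between that point and its predecessor.
>
> **On a positive counterexample $x$,** apply Step 4 or Step 5 to each record in turn, stopping as soon as a record changes:
>
> 4. If $x\notin A$, query $c'=\langle x_0;x_1-x_0,\dots,x_k-x_0,x-x_0\rangle$. If $c'$ is positive, append $x$ to the seeds and erase the walls and cuts. Otherwise the record *rejects* $x$.
> 5. If $x\in A$, choose a cut $(h,b)$ with $h(x)<0$. If $c,b,x$ are collinear, the record rejects $x$. Otherwise, run the triangle test with $w=\langle b;x-b\rangle$.
>    - If it returns a conflict, resolve it.
>    - If it returns a negative point on $[c,b]$, resolve the conflict between this point and the corresponding stored point in (C2).
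>    - If it returns a negative point on $[c,x]$, the record rejects $x$.
> 6. If every record rejects $x$, create a record with the single seed $x$.

**Theorem 1.** Algorithm 1 receives at most $s(d+1)(m+1)^2$ counterexamples and runs in deterministic time $\operatorname{poly}(d,s,m,L,B)$. Every hypothesis is a union of at most $s$ polyhedra. On termination, the regions are exactly $P_1,\dots,P_s$.

A rejection certifies that $x$ and $c$ lie in different polyhedra, so there are at most $s$ records. Every other outcome advances a record through a bounded sequence of states. Appendix C.1 gives the proof.

Angluin's reduction [1] replaces the $i$-th equivalence query by $\lceil\varepsilon^{-1}\ln(2^i/\delta)\rceil$ random examples. This gives the following.

**Corollary 1.1.** Under any distribution, unions of pairwise disjoint closed polyhedra are PAC learnable with membership queries, to error $\varepsilon$ with probability $1-\delta$, in time $\operatorname{poly}(d,s,m,L,B,1/\varepsilon,\log(1/\delta))$.

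For example, consider a decision tree that branches on $\ell(x)\ge\rho$ or $\ell(x)\le-\rho$ and outputs "negative" in between, for a rational $\rho>0$. Its positive leaves are disjoint closed polyhedra. Such a tree is learnable at any depth, in time polynomial in its size and in the bit length of $\rho$.

### 4.2 Beyond Disjoint Unions

**Convex Facets.** Take $A=\mathbb R^d$. Let $g$ be a function on the regular points that is determined by the signs of $\mathcal L$ and takes integer values of at most $L$ bits. Orient each wall $H$. For a point $z\in H$ on no other wall, let $J_H(z)$ be the jump of $g$ across $H$ at $z$. For $\kappa\ne0$, let $F_{H,\kappa}$ be the closure of $\{z:J_H(z)=\kappa\}$. The *facets* of $g$ are the connected components of the sets $F_{H,\kappa}$.

**Theorem 2.** Suppose that $g$ has $s$ facets, all convex. Given value queries and counterexamples at regular points, $g$ can be learned exactly in time $\operatorname{poly}(d,s,m,L,B)$, with at most $m+s(m+1)^2$ counterexamples. The hypotheses are programs that run in polynomial time and make no queries.

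The level sets of $g$ need not be convex. The theorem covers integer combinations of indicators of full-dimensional polyhedra, however much they overlap, provided that no two coplanar facets meet. In particular, it covers polyhedra with holes and islands nested to any depth, when their boundaries are disjoint. The proof, in Appendix C.2, runs Algorithm 1 inside each wall.

**Touching Polyhedra.** Theorem 1 applies at every positive distance. At distance zero, the problem changes.

**Theorem 3.** If unions of full-dimensional closed polyhedra with pairwise disjoint interiors are PAC learnable with membership queries in polynomial time, then so are DNF formulas.

Assuming one-way functions secure against polynomial-size circuits, membership queries do not help in distribution-free learning of DNF [2]. Without queries, DNF is not learnable in polynomial time under the assumption of Daniely and Vardi [9] that Goldreich's local generator achieves every polynomial stretch. Under these two assumptions, the learner hypothesized in Theorem 3 does not exist. The reduction is in Appendix C.3.

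## 5 Conclusion

Unions of disjoint polyhedra are learnable in polynomial time, however thin the gaps between them. Our algorithms use exact answers at points of polynomial bit length, and we do not address noise. The hard distribution in Theorem 3 is supported where the polyhedra touch. We leave open whether touching polyhedra are learnable in polynomial time when the examples avoid all defining hyperplanes.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

[2] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 1995.

[3] E. Baum. Neural net algorithms that learn in polynomial time from examples and queries. *IEEE Transactions on Neural Networks*, 1991.

[4] A. Beimel and E. Kushilevitz. Learning boxes in high dimension. *Algorithmica*, 1998.

[5] C. Bjorndahl and Y. Karshon. Revisiting Tietze–Nakajima: local and global convexity for maps. *Canadian Journal of Mathematics*, 2010.

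[6] N. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 1995.

[7] N. Bshouty, P. Goldberg, S. Goldman and H. D. Mathias. Exact learning of discretized geometric concepts. *SIAM Journal on Computing*, 1998.

[8] S. Chen, A. Klivans and R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.

[9] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

[10] H. Edelsbrunner and E. Mücke. Simulation of simplicity. *ACM Transactions on Graphics*, 1990.

[11] P. Goldberg and S. Kwek. The precision of query points as a resource for learning convex polytopes with membership queries. *COLT*, 2000.

[12] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] S. Kwek and L. Pitt. PAC learning intersections of halfspaces with membership queries. *Algorithmica*, 1998. Preliminary version in *COLT*, 1996.

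[14] J. Letchford, V. Conitzer and K. Munagala. Learning and approximating the optimal strategy to commit to. *SAGT*, 2009.

[15] S. Nakajima. Über konvexe Kurven und Flächen. *Tôhoku Mathematical Journal*, 1928.

[16] S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

[17] H. Tietze. Über Konvexheit im kleinen und im großen und über gewisse den Punkten einer Menge zugeordnete Dimensionszahlen. *Mathematische Zeitschrift*, 1928.

[18] J. Wu, S. Chen, M. Wang, H. Wang and H. Xu. Contractual reinforcement learning: pulling arms with invisible hands. arXiv:2407.01458, 2024.

## A Proofs in Section 2

**Proof of Lemma 1.** Each form in $\mathcal L$ is either constant on $A$ or nonzero at $q$, so its sign is preserved.

Let $\ell,\ell'$ define distinct walls, and put $\psi=\ell(p)\ell'-\ell'(p)\ell$. This form vanishes at $p$ and on the intersection of the two walls. It does not vanish identically on $A$, because $p$ is regular and the walls differ. The sign rule therefore gives $\psi(q')\ne0$. Hence $p$ is the only zero of $\psi$ on $[p,q']$, and $p$ lies on neither wall. ∎

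**Proof of Lemma 2.** Let $(p,q)$ be the conflict, and replace $q$ by the point from Lemma 1. Call a regular point *good* if it has the same label as $p$.

*Finding a crossing.* Put $p_t=p+t(q-p)$. The parameters at which the segment crosses walls have the form $\ell(p)/(\ell(p)-\ell(q))$. Their denominators are at most a computable number $D$ of polynomial bit length.

The point $\langle p_t;q-p\rangle$ is regular by (F2), and it has the label found immediately after $p_t$ on the line. It is good for $t=0$ and not good for $t=1$. Bisection gives $t_0<t_1$ with $t_1-t_0<D^{-2}$ such that it is good for $t_0$ and not good for $t_1$.

The interval $(t_0,t_1]$ must contain a crossing. It contains at most one fraction with denominator at most $D$, and continued fractions recover that fraction in polynomial time [12, Section 5.1]. Let $b$ be the corresponding point. By Lemma 1, it lies on exactly one wall $H$. Near $b$, the good points are exactly those on the same side of $H$ as $p$.

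*Finding the wall.* Let $h$ be the affine function on $A$ that vanishes on $H$ and satisfies $\vec h(p-q)=1$. Then $h(p)>0$. For rational $\tau$, the point

$$\langle b;\ e_j-\tau(p-q),\ p-q\rangle$$

is regular, and it is good exactly when $\vec h(e_j)\ge\tau$. If $\ell$ defines $H$, then $\vec h(e_j)=\vec\ell(e_j)/\vec\ell(p-q)$, which has polynomial bit length. Bisection and continued fractions recover it exactly.

These values and $b$ determine $H$. Since $H$ separates $p$ from $q$, it does not belong to $\mathcal W$. ∎

## B Proofs in Section 3

**Proof of Lemma 3.** Since $c$ is regular, no wall contains the plane of $\Delta$. The known walls thus induce a line arrangement, which divides $\Delta$ into $O(m^2+1)$ closed, two-dimensional convex tiles. A vertex of one tile is a vertex of every tile that contains it.

*The probes.* For each vertex $v$ of each tile, with neighboring vertices $v',v''$ in that tile, query

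$$\langle v;v'-v,v''-v\rangle\qquad\text{and}\qquad\langle v;v''-v,v'-v\rangle.$$

Both points are interior to the tile, and both are regular by (F2).

Also take the probe $\langle w;o-w,b-c,x-c\rangle$, where $o$ is the centroid of $\Delta$. It is negative by (F1), regular by (F2), and interior to $\Delta$. It is therefore interior to a tile.

If two probes in one tile have different labels, return them as a conflict. Otherwise, give each tile the common label of its probes. At least one tile is negative. Let $U$ be the union of the positive tiles.

*The set $U$ is locally convex.* Near a point of $U$ that is not a vertex, $U$ is a disc or a half-disc.

Now let $v\in U$ be a vertex. By (F1), any polyhedron containing a corner probe at $v$ also contains $v$. **Because the polyhedra are disjoint, all positive corner probes at $v$ lie in the same $P_i$.** Among the directions of the plane, consider the convex cone

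$$K=\{u:\vec\ell(u)\ge0\text{ for all }\ell\in\mathcal L_i\text{ with }\ell(v)=0\}.$$

If a tile at $v$ is positive, its two probes at $v$ lie in $P_i$, and the sign rule puts both of its edge directions in $K$. Conversely, if both edge directions lie in $K$, the probes lie in $P_i$. Thus a tile at $v$ is positive exactly when its corner sector is contained in $K$.

The corner sectors subdivide the tangent cone of $\Delta$ at $v$. Let $K'$ be the convex hull of the positive sectors. It is a two-dimensional cone inside that tangent cone, and its boundary rays, if any, are rays of the subdivision. Hence $K'$ is a union of sectors. Since $K'\subseteq K$, all of those sectors are positive. So $U$ agrees with the convex set $v+K'$ near $v$.

*Finding the negative point.* Suppose that $[c,b]\cup[c,x]\subseteq U$. The component of $U$ containing these two sides is closed, connected and locally convex. By the Tietze–Nakajima theorem it is convex, so it contains $\Delta$. This contradicts the existence of a negative tile.

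Some negative tile therefore has an edge $[v,v']$ on $[c,b]$ or $[c,x]$. The point $z=\langle v;v'-v\rangle$ lies on that edge. It is regular by (F2), because the line through the edge contains $c$. Appending the direction $v''-v$ therefore changes no sign in $\mathcal L$, so $z$ has the same label as the tile's probe. Return $z$. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 1

We maintain two invariants. Every cut satisfies (C1) and (C2), and the centers are positive and lie in different polyhedra.

**Negative counterexamples.** The point $\langle y;c-y\rangle$ is negative by (F1) and regular by (F2). Every existing cut has $h(y)\ge0$ and $h(c)>0$, so $h$ is strictly positive at this point. The perturbation of Lemma 1 preserves all three properties.

All points listed in Step 2 are regular. The first is positive and the last is negative. If the first negative point is some $b_j^-$ or is $q$, then no known wall separates it from its predecessor. The two form a conflict.

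Suppose instead that it is $b_j^+$. The point $b_j$ lies on only one wall, so the label is constant near $b_j$ on each open side of that wall. This gives (C1). The positive points $c,b_1^+,\dots,b_{j-1}^+$ give (C2). The new cut has $h(q)<0$, so its wall differs from those of the existing cuts. Condition (C2) remains valid later, because the cuts are erased whenever the walls or the seeds change.

**Positive counterexamples outside $A$.** Let $\ell\in\mathcal L$. If $\ell(c)\ne0$, then $\ell$ has the same sign at $c'$ as at $c$. If $\ell(c)=0$, then $\ell$ vanishes on $A$ and has the same sign at $c'$ as at $x$. Consequently,

$$c'\in P_i\ \Longrightarrow\ c\in P_i,\qquad\qquad c,x\in P_i\ \Longrightarrow\ c'\in P_i.$$

If Step 4 appends $x$, the new center thus lies in the same polyhedron as the old one. If it rejects $x$, then $x$ lies outside that polyhedron. We do not need the seeds themselves to lie in a common polyhedron.

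**Positive counterexamples inside $A$.** Since $x$ is outside the record's region, a cut with $h(x)<0$ exists. By (C1), the point $w=\langle b;x-b\rangle$ of $[b,x]$ is negative.

If $c,b,x$ are collinear, then $h(c)>h(b)>h(x)$ places $b$, and hence $w$, on $[c,x]$. Otherwise Lemma 3 applies. A regular negative point on $[c,b]$ lies in one of the intervals in (C2), so it forms a conflict with the point stored there.

Step 5 therefore either discovers a wall or exhibits a negative point on $[c,x]$. In the latter case, convexity shows that $c$ and $x$ lie in different polyhedra.

Thus Step 6 creates a record only for a polyhedron that contains no existing center. Both invariants hold, and there are at most $s$ records.

**Counting counterexamples.** Associate with each record the triple

$$(\dim A,\ |\mathcal W|,\ \text{number of cuts})\in\{0,\dots,d\}\times\{0,\dots,m\}^2.$$

Each counterexample either creates a record with triple $(0,0,0)$ or increases one record's triple in lexicographic order. There are therefore at most $s(d+1)(m+1)^2$ counterexamples.

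**Running time.** Seeds are counterexamples, and each center is computed directly from its seeds. Centers and normalized walls thus have bit length $\operatorname{poly}(d,L,B)$. Each cut and its stored points are obtained from these data and one counterexample by a constant number of nested perturbations and intersections. No other computed points are kept between counterexamples, so bit lengths do not accumulate. Lemmas 2 and 3 then give polynomial time per counterexample.

**Exact identification.** On termination, each region is a connected subset of $F$ that contains its center. The $P_i$ are finitely many disjoint closed sets, so the region lies in the polyhedron of its center. Different records have different polyhedra, and the regions cover $F$. The regions are therefore exactly $P_1,\dots,P_s$. ∎

### C.2 Proof of Theorem 2

**Learning inside a wall.** Fix $H$ and $\kappa\ne0$. Each component of $F_{H,\kappa}$ is a convex union of closed cells of the arrangement induced on $H$. It is therefore a polyhedron defined by forms in $\mathcal L\cup(-\mathcal L)$. Adding the negated forms creates no new walls. Thus $F_{H,\kappa}$ is a target of the kind in Section 2.1.

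At a regular point $z$ of the flat $H$, membership in $F_{H,\kappa}$ is equivalent to $J_H(z)=\kappa$. Two value queries, just to either side of $z$, decide this.

We will supply only regular points of $H$ as counterexamples. Modify Algorithm 1 so that each new record has flat $A=H$ and takes its counterexample as its center. Step 4 is then never used. The other steps require only that the center be positive and regular, and they query only regular points. The analysis of Appendix C.1 therefore applies, with at most $(m+1)^2$ counterexamples per facet.

**The hypothesis.** Fix the regular point $o=\langle0;e_1,\dots,e_d\rangle$, query $g(o)$, and orient every wall away from $o$. Maintain a set of known walls of $\mathbb R^d$. For each known wall $H$ and each nonzero jump $\kappa$ observed on it, run a copy of the modified algorithm, with current hypothesis $\widehat F_{H,\kappa}$. A copy that has not started has the empty hypothesis.

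For regular $x$, let $x'$ be its perturbation from Lemma 1 with $p=o$. If $[o,x']$ crosses a known wall $H$, call the crossing $z_H$. This point is regular in $H$. Predict

$$\widehat g(x)=g(o)+\sum_{\substack{H\text{ known}\\ \text{and crossed}}}\ \sum_{\kappa\ne0}\kappa\,\mathbf 1[z_H\in\widehat F_{H,\kappa}].$$

**Processing a counterexample.** If $\widehat g(x)\ne g(x)$, query $z_H^\pm=\langle z_H;\pm(x'-o)\rangle$ at every known crossing. This reveals the true jumps there. If some copy misclassifies its point $z_H$, pass that point to it as a counterexample, starting the copy if necessary.

Otherwise, all known jumps are predicted correctly, yet their sum differs from $g(x')-g(o)$. List $o$, the points $z_H^\pm$ and $x'$ in order along the segment. By telescoping, two consecutive points have different values without a known wall between them. They form a conflict, and Lemma 2 finds a new wall.

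The first case occurs at most $s(m+1)^2$ times and the second at most $m$ times. Every point passed to a copy has bit length $\operatorname{poly}(d,L,B)$, which gives the time bound. ∎

### C.3 Proof of Theorem 3

Let $\varphi$ be a DNF formula on $\{-1,1\}^n$ with $t$ terms, none of them contradictory.

**An overlapping union.** Use coordinates $(u,v)\in\mathbb R^{2n}$. For each term, form the cone that requires $u_i\ge0$ for its positive literals and $u_i\le0$ for its negative literals. Add the $2n$ cones

$$\{u_i\ge0\ge v_i\},\qquad\{u_i\le0\le v_i\}\qquad(i=1,\dots,n).$$

Call these full-dimensional cones $K_1,\dots,K_s$, where $s=t+2n$. If some $u_iv_i\le0$, then $(u,v)$ belongs to their union. Otherwise it belongs to their union exactly when $\varphi(\operatorname{sign}u)=1$.

**Separating the interiors.** Let $N=2^\lambda$. Choose $a_j$ independently and uniformly from $\{jN+1,\dots,jN+N\}$, and put

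$$W_j=\{z\in\mathbb R^2:a_jz_1\le z_2\le(a_j+1)z_1\},\qquad P_j=K_j\times W_j.$$

The wedges $W_j$ are two-dimensional, contain the origin, and have pairwise disjoint interiors. Hence the $P_j$ are full-dimensional and have pairwise disjoint interiors. Their coefficients have $O(\lambda+\log s)$ bits.

**The simulation.** Run the assumed learner with parameters $\varepsilon$ and $\delta/2$, stopping it at its time bound $T$. Present each example $x$ of $\varphi$ as $(x,x,0)$, with the same label. Answer a query $(u,v,0)$ correctly, using at most one membership query to $\varphi$. Answer "negative" to every query with $z\ne0$.

This simulation does not depend on the $a_j$. A fixed nonzero $z$ belongs to $W_j$ for at most two values of $a_j$. The probability that any simulated answer differs from the true answer for $\bigcup_jP_j$ is therefore at most $2sT/N$.

Since $T$ is polynomial in $n,t,\lambda,1/\varepsilon$ and $1/\delta$, a polynomially bounded $\lambda$ makes this probability at most $\delta/2$. With probability at least $1-\delta$, the learner then returns a hypothesis $h$ for which $x\mapsto h(x,x,0)$ has error at most $\varepsilon$ against $\varphi$. ∎
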